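# The Manifold of State-Feedback Matrices in the Pole Assignment Problem: Arbitrary Pairs and Connected Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(F,G)$ be a real linear control system, not necessarily controllable, and consider the set of feedback matrices $K$ for which $F+GK$ lies in a prescribed similarity class. We prove that this set, when not empty, is an embedded manifold with rational charts, and we compute its dimension. This removes the controllability hypothesis from a theorem of Baragaña, Puerta and Zaballa. We then find the exact number of connected components of this manifold, for every real pair and every assignable class. The components are told apart by signs of determinants and by Cauchy indices.

## 1. Introduction

Consider the control system
$$\dot x(t)=Fx(t)+Gu(t),\qquad F\in\mathbb R^{n\times n},\quad G\in\mathbb R^{n\times m}.$$
Let $\mathcal O(\underline\alpha)$ be the similarity class of the real $n\times n$ matrices with invariant polynomials $\underline\alpha:\alpha_1\mid\dots\mid\alpha_n$. The solutions of the general pole assignment problem form the set
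$$\mathcal H_{(F,G)}=\{K\in\mathbb R^{m\times n}: F+GK\in\mathcal O(\underline\alpha)\}.$$
Rosenbrock [10] decided when this set is nonempty for controllable pairs, and Zaballa [13] did so for all pairs.

For controllable pairs, there are parametric formulas for the solutions [6, 11] and counts of their degrees of freedom [8]. The work closest to ours is that of Baragaña, Puerta and Zaballa [1]. They prove that, if $(F,G)$ is controllable and $\mathcal H_{(F,G)}\ne\emptyset$, then $\mathcal H_{(F,G)}$ is a manifold of dimension $nm-N$, where $N$ is the dimension of the centralizer of a matrix in $\mathcal O(\underline\alpha)$. They also identify it with an orbit space and parametrize it locally. Over finite fields, Ram [9] has counted the matrices with prescribed columns in a similarity class, which amounts to counting the points of $\mathcal H_{(F,G)}$ for arbitrary pairs.

We improve the result of [1] in two ways.

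First, we drop controllability, on which the transversality argument of [1] depends. By Theorem 3.2, every nonempty $\mathcal H_{(F,G)}$ is an embedded manifold with rational charts, of dimension
$$nm-N+\sum_{i,j}\deg\gcd(\alpha_i,\beta_j),$$
where the $\beta_j$ are the invariant polynomials of the uncontrollable part.

Second, we pass from the local description to a global one. A continuous search for a good feedback matrix inside $\mathcal H_{(F,G)}$ never leaves the component in which it starts. Our main result, Theorem 6.5, gives the number of components of every nonempty $\mathcal H_{(F,G)}$. To our knowledge this number was not known even for controllable pairs.

For instance, let $(F,G)$ be controllable, with controllability indices $k_1\ge k_2\ge\cdots$ and $\operatorname{rank}G\geq2$, and let $\alpha_{n-1}=1$. If $\alpha_n$ changes sign on $\mathbb R$, then $\mathcal H_{(F,G)}$ is connected. Otherwise it has $k_2+1$ components when $\operatorname{rank}G=2$, and two components when $\operatorname{rank}G\ge3$.

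The proof borrows several ideas. The orbit space comes from [1]. We use Brockett's theorem on the Cauchy index [3]; see [7] for related results on real rational maps to projective spaces. The coordinates of Section 5 are real versions of known coordinates on spaces of rational maps to flag varieties [4], and the use of Gauss decompositions modulo polynomial triangular matrices follows [2]. Counting components by signs on a dense open set and then crossing walls is the strategy used for Schubert cells in [12].

Section 2 introduces the invariants that enter the count and recalls some facts on polynomial matrices. Section 3 treats the manifold structure. Sections 4 and 5 study two auxiliary spaces, one depending on the Jordan structures and the other only on the slacks in the majorization inequalities. Section 6 combines them to count the components and ends with examples.

## 2. Notation and preliminary results

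We write $R=\mathbb R[s]$. For an $R$-module $M$ and $f\in R$, $M[f]$ is the submodule annihilated by $f$. The centralizer of a matrix $A$ is $C_A$, and $\widetilde C_A$ is its group of invertible elements. For $A\in\mathcal O(\underline\alpha)$ we put $N=\dim C_A=\sum_i(2i-1)\deg\alpha_{n-i+1}$.

### 2.1. The invariants of the problem

Let $r=\operatorname{rank}G$. A feedback transformation changes $\mathcal H_{(F,G)}$ by an affine automorphism of $\mathbb R^{m\times n}$. We may therefore assume that the pair is in Brunovsky form [5, Chapter 6]:
$$F=\operatorname{diag}(J_{k_1},\dots,J_{k_r},F_u),\qquad G=\begin{bmatrix}e_{k_1}&e_{k_1+k_2}&\cdots&e_{k_1+\dots+k_r}&0\end{bmatrix}.$$
Here $J_k$ is the upper triangular nilpotent Jordan block, $k_1\ge\dots\ge k_r>0$ are the controllability indices, and $F_u\in\mathbb R^{n_u\times n_u}$ is the uncontrollable part. Its invariant polynomials are $\beta_1\mid\dots\mid\beta_{n_u}$.

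For a monic irreducible $p\in R$ and $j\ge1$, put
$$a(p,j)=\#\{i:p^j\mid\alpha_i\},\qquad b(p,j)=\#\{i:p^j\mid\beta_i\},\qquad c(p,j)=a(p,j)-b(p,j).$$
Thus $a$ and $b$ are Weyr characteristics. A *level* is a pair $(p,j)$ with $a(p,j)>0$, and $c(p,j)$ is its *excess*. The level is *real* if $\deg p=1$. Define
$$\psi_i=\prod_{(p,j):\,c(p,j)\ge i}p,\qquad d_i=\deg\psi_i,\qquad v_i=\sum_{l\le i}(d_l-k_l).$$
Our proofs will recover the criterion of [13] in the following form: $\mathcal H_{(F,G)}\neq\emptyset$ if and only if
$$0\le c(p,j)\le r\ \text{ for all }p,j,\qquad v_i\ge0\ \text{ for }1\le i\le r.\tag{1}$$
Under (1) we have $v_0=v_r=0$.

**Definition 2.1.** Assume (1).

1. The *type* of a real level $(s-x,j)$ is $\tau=(x,a(s-x,j),c(s-x,j))$. We write $\mathcal T$ for the set of types and $m_\tau$ for the number of levels of type $\tau$. A type $(x,a,c)$ is *rigid* if $v_c=0$.
2. A *run* is a maximal nonempty interval $\mathcal I\subseteq\{1,\dots,r-1\}$ on which $v_i>0$. It is a *Cauchy run* if $\mathcal I=\{i\}$ and $m_\tau$ is even for every type $\tau$ of excess $i$.
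3. In the vector space over $\mathbb F_2$ with basis the symbols $\langle x,a\rangle$, form the following list, repetitions allowed:
$$\langle x,a\rangle\quad\text{for each rigid type }(x,a,c),$$
$$\sum_{\tau=(x,a,c)\in\mathcal T,\ c\in\mathcal I}m_\tau\langle x,a\rangle\quad\text{for each run }\mathcal I\text{ that is not Cauchy}.$$
We denote by $\nu$ the length of this list minus its rank.

### 2.2. Polynomial matrices and rational functions

A family of polynomial matrices is called continuous if its degrees are locally bounded and its coefficients are continuous. Components are path components.

We identify $R^i$ with the span of $e_1,\dots,e_i$ in $R^r$. A *lattice* is a submodule $\Lambda\subseteq R^i$ of finite codimension. A *monic basis* of $\Lambda$ is a basis matrix with monic determinant. This determinant is denoted by $\det\Lambda$, and its degree is the codimension of $\Lambda$. For $\kappa\in\mathbb Z_{\ge0}^r$ put
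$$W_\kappa=\{y\in R^r:\deg y_l<\kappa_l\text{ for all }l\},\qquad s^\kappa=\operatorname{diag}(s^{\kappa_1},\dots,s^{\kappa_r}).$$

**Lemma 2.2.** *A lattice $\Lambda$ satisfies $\Lambda\oplus W_\kappa=R^r$ if and only if it has a basis $D$ with $s^{-\kappa}D=I+O(1/s)$. This basis, denoted by $D_\kappa(\Lambda)$, is unique.*

**Proof.** Let $s^{-\kappa}D=I+O(1/s)$. For $0\ne y\in R^r$ the vector $s^{-\kappa}Dy$ is not strictly proper, so $DR^r\cap W_\kappa=0$. Since $\deg\det D=\dim W_\kappa$, we get $DR^r\oplus W_\kappa=R^r$. Conversely, if $\Lambda\oplus W_\kappa=R^r$, the $l$-th column of $D$ has to be the unique element of $\Lambda\cap(s^{\kappa_l}e_l+W_\kappa)$. These columns generate $\Lambda$ by the first part. $\square$

Every lattice has such a complement: take for $\kappa$ the degrees of the diagonal entries of a triangular basis. Being a complement is an open condition. Hence lattices of constant codimension that vary continuously have locally continuous monic bases.

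For $D\in R^{r\times r}$, let $\Delta_i(D)$ be the minor obtained by deleting the first $i$ rows and columns, with $\Delta_r=1$. Let $\mathcal N^+$ and $\mathcal N^-$ be the groups of upper and lower unitriangular polynomial matrices. They are connected, and $\Delta_i(SDS')=\Delta_i(D)$ for $S\in\mathcal N^+$, $S'\in\mathcal N^-$.

If no $\Delta_i(D)$ is zero, there is a unique Gauss decomposition $D=D^+D^0D^-$ over $\mathbb R(s)$, with $D^+$ upper unitriangular, $D^-$ lower unitriangular and $D^0=\operatorname{diag}(\Delta_{i-1}/\Delta_i)$. The entries in row $i+1$ of $D^-$ and in column $i+1$ of $D^+$ are minors of $D$ divided by $\Delta_i$. Taking polynomial parts, one diagonal at a time, we find unique $S\in\mathcal N^+$ and $S'\in\mathcal N^-$ with
$$SD^+=I+O(1/s),\qquad D^-S'=I+O(1/s).\tag{2}$$
They depend continuously on $D$ as long as the $\Delta_i(D)$ stay monic of fixed degrees. We call $D$ *reduced* if $S=S'=I$.

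Finally, $\operatorname{Rat}(v)$ is the space of fractions $B/\Delta$ with $B,\Delta\in R$ coprime, $\Delta$ monic of degree $v$ and $\deg B<v$. The Cauchy index $\operatorname{ind}f$ is the number of jumps of $f$ on $\mathbb R$ from $-\infty$ to $+\infty$, minus the number of opposite jumps.

**Proposition 2.3** (Brockett [3]). *The components of $\operatorname{Rat}(v)$ are the $v+1$ level sets of the Cauchy index, whose values are $-v,-v+2,\dots,v$.*

## 3. Geometric structure of $\mathcal H_{(F,G)}$

Fix $A\in\mathcal O(\underline\alpha)$. Let $M=\mathbb R^{1\times n}$ and $U=\mathbb R^{1\times n_u}$ be the $R$-modules on which $s$ acts by right multiplication by $A$ and by $F_u$. Put
$$E=U\oplus R^r,\qquad V=\operatorname{Hom}_R(E,M),\qquad N_u=\sum_{i,j}\deg\gcd(\alpha_i,\beta_j),$$
$$\mathcal V=\{P\in\mathbb R^{n\times n}:\operatorname{Im}(PA-FP)\subseteq\operatorname{Im}G\},\qquad\mathcal P=\mathcal V\cap\operatorname{Gl}(n).$$

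**Lemma 3.1.** *There is a linear isomorphism $P\leftrightarrow z$ between $\mathcal V$ and $V$, under which $P$ is invertible if and only if $z$ maps $U\oplus W_k$ bijectively onto $M$. Moreover, $\dim\mathcal V=nr+N_u$.*

**Proof.** A matrix lies in $\mathcal V$ exactly when its rows are $y_i,y_iA,\dots,y_iA^{k_i-1}$ for $1\le i\le r$, followed by the rows of a matrix $P_u$ with $P_uA=F_uP_u$. Set $z(e_i)=y_i$ and $z(u)=uP_u$ for $u\in U$. The rows of $P$ are then the images of a basis of $U\oplus W_k$. The dimension follows from $\dim\operatorname{Hom}_R(R/(\beta),R/(\alpha))=\deg\gcd(\alpha,\beta)$. $\square$

From now on we identify $\mathcal V$ with $V$, and $\widetilde C_A$ with $\operatorname{Aut}M$.

**Theorem 3.2.** *Let $(F,G)$ be any real pair with $\mathcal H_{(F,G)}\ne\emptyset$. Then $\mathcal H_{(F,G)}$ is an embedded submanifold of $\mathbb R^{m\times n}$ of dimension $nm-N+N_u$, diffeomorphic to $(\mathcal P/\widetilde C_A)\times\mathbb R^{(m-r)\times n}$. Each of its points has a dense open neighbourhood that admits a rational parametrization with rational inverse.*

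**Proof.** The last $m-r$ rows of $K$ are free, so we may assume $m=r$. Then $G^TG=I$, and
$$\phi(P)=G^T(PAP^{-1}-F)$$
maps $\mathcal P$ onto $\mathcal H_{(F,G)}$. Its fibres are the cosets $P\widetilde C_A$.

Let $K_0\in\mathcal H_{(F,G)}$. Replacing $A$ by a similar matrix multiplies $\mathcal V$ on the right by an invertible matrix, so we may take $A=F+GK_0$. Then $C_A\subseteq\mathcal V$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $C_A$, and put
$$\Omega=\{P\in\mathcal P:\ \Pi P=I,\ \Pi\text{ is injective on }PC_A\}.$$
This set contains $I$ and is Zariski open in an affine space of dimension $nr+N_u-N$.

For $K\in\mathbb R^{m\times n}$ consider the linear map $\ell_K(X)=((F+GK)X-XA,\ \Pi X)$. Let $O$ be the Zariski open set of those $K$ for which $\ell_K$ is injective and
$$P(K)=(\ell_K^*\ell_K)^{-1}\ell_K^*(0,I)$$
is invertible.

If $K=\phi(P)$, the solutions of $(F+GK)X=XA$ form the $N$-dimensional space $PC_A\subseteq\mathcal V$. So $\ell_K$ is injective exactly when $\Pi$ maps $PC_A$ bijectively onto $C_A$. In that case $P(K)$ is the only element of $PC_A$ with projection $I$.

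Therefore $\phi:\Omega\to\mathcal H_{(F,G)}\cap O$ is a bijection, and its inverse is the restriction of the smooth map $K\mapsto P(K)$ on $O$. Hence it is an embedding onto an open neighbourhood of $K_0$ in $\mathcal H_{(F,G)}$. This neighbourhood is dense, because $\phi^{-1}(O)$ is a nonempty Zariski open subset of $\mathcal V$. Finally, the maps $K\mapsto P(K)$ are local sections of $\phi$, so $\phi$ is a principal $\widetilde C_A$-bundle. $\square$

In particular, the components of $\mathcal H_{(F,G)}$ correspond to the orbits of $\operatorname{Aut}M$ on the set of components of $\mathcal P$.

## 4. A dense open subset of $V$

### 4.1. A chain of lattices

Call $z\in V$ *admissible* if it is surjective and is injective on $U$. Put $L(z)=\{y\in R^r:z(y)\in z(U)\}$. Then $z\in\mathcal P$ if and only if $z$ is admissible and $L(z)\oplus W_k=R^r$.

An admissible $z$ embeds $U[p^j]/U[p^{j-1}]$ in $M[p^j]/M[p^{j-1}]$. So its existence forces $c(p,j)\geq0$ for all $p,j$, which we now assume.

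Number the levels $\mu=1,\dots,q$ so that those with the same $p$ are consecutive, with $j$ decreasing. Denote their data by $p_\mu,a_\mu,b_\mu,c_\mu$. The levels of one type are consecutive, so this also orders $\mathcal T$. Put
$$M_\mu=M[p_{\mu+1}\cdots p_q],\qquad U_\mu=U[p_{\mu+1}\cdots p_q].$$
These chains decrease from $M_0=M$ and $U_0=U$ to zero. The quotients $M_{\mu-1}/M_\mu$ and $U_{\mu-1}/U_\mu$ have dimensions $a_\mu$ and $b_\mu$ over the field $R/(p_\mu)$.

If the real levels $\mu$ and $\mu+1$ have the same type, multiplication by $p_\mu$ maps the quotients of level $\mu$ isomorphically onto those of level $\mu+1$. We fix bases of the quotients at all real levels, compatible with these isomorphisms.

Define
$$L_\mu=\{y\in R^r:z(y)\in z(U)+M_\mu\},\qquad L^i_\mu=L_\mu\cap R^i,\qquad L^i=L^i_q.$$
Then $L_0=R^r$ and $L_q=L(z)$. If $z$ is admissible, $z(U)\cap M_{\mu-1}=z(U_{\mu-1})$, and so
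$$L_{\mu-1}/L_\mu\cong Q_\mu:=\operatorname{coker}\bigl(U_{\mu-1}/U_\mu\hookrightarrow M_{\mu-1}/M_\mu\bigr).$$
This space has dimension $c_\mu$ over $R/(p_\mu)$, which forces $c_\mu\le r$. Its subspace $L^i_{\mu-1}/L^i_\mu$ has a dimension $c^i_\mu(z)\le\min(i,c_\mu)$. Thus
$$\det L^i=\prod_\mu p_\mu^{c_\mu^i(z)}\quad\text{divides}\quad\psi_1\cdots\psi_i.\tag{3}$$

Let $V^i$ be the set of admissible $z$ with $\det L^i=\psi_1\cdots\psi_i$, and let $V^\circ=\bigcap_{i=0}^r V^i$. These sets are defined by conditions of maximal rank, so they are Zariski open.

If $z\in\mathcal P$, then $\deg\det L^i\ge k_1+\dots+k_i$. This proves that (1) is necessary for $\mathcal P\neq\emptyset$, and that
$$\mathcal P\subseteq V^i\quad\text{whenever }v_i=0.\tag{4}$$
We assume (1) in the rest of the paper.

Let $z_\mu\in V_\mu:=\operatorname{Hom}_R(E/U_\mu,M/M_\mu)$ be induced by $z$. The pair $(M/M_\mu,U/U_\mu)$ has the levels $1,\dots,\mu$, and all the preceding definitions apply to it. The map $z_\mu$ determines $L_0,\dots,L_\mu$, and it is admissible if $z$ is.

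Suppose that $\mu$ is real, $c=c_\mu$, and $z_{\mu-1}$ is admissible. Take a monic basis $y_1,\dots,y_c$ of $L^c_{\mu-1}$, and $u_l\in U$ with $z(y_l+u_l)\in M_{\mu-1}$. Define
$$g_\mu(z)=\det\bigl(z(\text{fixed basis of }U_{\mu-1}/U_\mu),\ z(y_1+u_1),\dots,z(y_c+u_c)\bigr),\tag{5}$$
computed in the fixed basis of $M_{\mu-1}/M_\mu$. The $u_l$ are unique modulo $U_{\mu-1}$, and two monic bases differ by a matrix of determinant one. So $g_\mu$ is well defined. It depends only on $z_\mu$, and it is continuous where $z_{\mu-1}\in V^c_{\mu-1}$. On $V^c$ it is continuous and nowhere zero.

### 4.2. Lifting through one level

We describe the map $V_\mu\to V_{\mu-1}$. Passing to quotients, we may take $\mu=q$.

**Lemma 4.1.** *Let $p=p_q$, $c=c_q$, and let $\bar z\in V_{q-1}$ be admissible. There are vector spaces $X^0\subset\dots\subset X^r=X$ over $R/(p)$, with $\dim X^i=b_q+i$, and a subspace $X_*\subseteq X$, such that every lift $z\in V$ of $\bar z$ induces a linear map $\hat z:X\to M[p]$ with the following properties.*

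1. *The lifts form a nonempty affine space. The affine map $z\mapsto\hat z$ sends it onto the set of all linear extensions of one fixed injective map $X_*\to M[p]$.*
2. *The lift $z$ is admissible if and only if $\hat z$ is surjective and is injective on $X^0$. In that case $c_q^i(z)=\operatorname{rank}\hat z|_{X^i}-b_q$. If $q$ is real, $g_q(z)=\det\hat z|_{X^c}$ in a basis independent of the lift.*
3. *Let $q$ be real. If it is the first level of its type, then $X^c\not\subseteq X_*$. If it is not, and $\bar z\in V_{q-1}^c$, then $g_q(z)=g_{q-1}(\bar z)$ for every lift.*

**Proof.** Let $\mathcal K$ be the kernel of the map $E\to M/M[p]$ given by $\bar z$, and put $X=\mathcal K/p\mathcal K$. The sequence
$$0\to U[p]\to\mathcal K\to L_{q-1}\to0$$
splits, and $L^i_{q-1}$ is a direct summand of $L_{q-1}$ of rank $i$. Let $X^i$ be the preimage in $X$ of $L^i_{q-1}/pL^i_{q-1}$. Let $X_*$ be the kernel of $X\to E/pE$, and let $\hat z$ be induced by $z|_{\mathcal K}$. Item 2 restates the definitions.

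The linear map $V\to V_{q-1}$ is onto, as one checks on cyclic primary summands and free summands of $E$. For a summand $R/(p^h)$ this is the identity $(M/M[p])[p^{h-1}]=M[p^h]/M[p]$; the other cases are immediate. The kernel is $\operatorname{Hom}(E/pE,M[p])$, and it restricts onto $\operatorname{Hom}(X/X_*,M[p])$. If $z(pe)=0$ then $e\in\mathcal K$, so $\hat z$ is injective on $X_*$. This proves item 1.

For item 3, note that $\hat z(X_*)\subseteq M[p]\cap pM$ and $X^0\cap X_*=U[p]\cap pU$. Since $\dim X^c=a_q$, the inclusion $X^c\subseteq X_*$ implies $M[p]\subseteq pM$ and $U[p]\subseteq pU$. These inclusions say that the levels $q-1$ and $q$ have the same type.

If they do have the same type and $\bar z\in V^c_{q-1}$, then $L^c_{q-1}=pL^c_{q-2}$. The columns in (5) for $g_q$ can then be taken to be $p$ times those for $g_{q-1}$, so $g_q=g_{q-1}$. $\square$

In particular, for a type $\tau$ of excess $c$ and $z\in V^c$, all the levels of type $\tau$ give the same sign
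$$\epsilon_\tau(z)=\operatorname{sign}g_\mu(z).$$
The group $\mathcal N^+$ acts on $V$ by $z\mapsto z\circ S^{-1}$, where $S$ is the identity on $U$. This action replaces $L^i_\mu$ by $SL^i_\mu$ and preserves the sets $V^i$ and the functions $g_\mu$. The group $\mathcal G=\operatorname{Aut}M\times\operatorname{Aut}U$ also acts on $V$. It leaves all the $L_\mu$ unchanged and preserves $\mathcal P$.

**Proposition 4.2.**

1. *The map $\epsilon:V^\circ\to\{\pm1\}^{\mathcal T}$ is onto and has connected fibres. In particular, $V^\circ$ is dense in $V$.*
2. *Each $\gamma\in\mathcal G$ multiplies $\epsilon_\tau$ by a constant sign $\xi_\tau(\gamma)$, and every sign vector occurs as some $\xi(\gamma)$. The vectors that come from $\operatorname{Aut}M$ are exactly those for which $\xi_{(x,a,c)}$ depends only on $(x,a)$.*

**Proof.** We prove item 1 by induction on the number of levels, starting from $V_0=\{0\}$. A lift of $\bar z\in V^\circ_{q-1}$ belongs to $V^\circ$ exactly when $\hat z|_{X^c}$ is bijective. By Lemma 4.1, these lifts form the product of an affine space and $\operatorname{Gl}_h(R/(p))$, where $h=\dim X^c/(X^c\cap X_*)$.

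For a nonreal level this set is connected. For the first level of a type it has two components, distinguished by the sign of $g_q$. For any other real level it consists of all the lifts, and no new sign appears. An open surjection with connected base and connected fibres has a connected domain. Applying this to each choice of signs completes the induction.

By (5), $\xi_\tau(\gamma)$ is the product of the signs of the determinants of $\gamma$ on $M_{\mu-1}/M_\mu$ and on $U_{\mu-1}/U_\mu$, for $\mu$ of type $\tau$. The first determinant depends only on $(x,a)$, because multiplication by $s-x$ identifies consecutive quotients of equal dimension.

Negating one summand $R/((s-x)^h)$ of $M$ or of $U$ changes the signs at exactly the levels $(s-x,j)$ with $j\le h$. Such a summand exists in $M$ if $a(s-x,h)>a(s-x,h+1)$, and in $U$ if $b(s-x,h)>b(s-x,h+1)$. These sign changes generate the two groups described in item 2. $\square$

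### 4.3. Crossing the boundary of $V^\circ$

**Lemma 4.3.** *Let $\tau$ be a type of excess $i$, with $0<i<r$. There is a path of admissible maps $z$, with endpoints $z',z''\in V^\circ$, and a continuous basis $T$ of $L(z)$ along it, such that:*

1. *$\epsilon(z')$ and $\epsilon(z'')$ differ at $\tau$, and agree at all earlier types and at all types of excess different from $i$.*
2. *$T$ is upper triangular except for its entry $(i+1,i)$, $\det T=\psi_1\cdots\psi_r$, and $T_{ll}=\psi_l$ for $l\ne i,i+1$. Moreover,*
$$(T_{i+1,i},\,T_{i+1,i+1})=\psi_{i+1}\cdot(t,\ s-w)$$
*with $t,w\in\mathbb R$, and $t\ne0$ at both endpoints.*

**Proof.** Let $\mu$ be the first level of type $\tau$. We build a map $z^*$ by successive lifts, starting from a point of $V^\circ_{\mu-1}$.

At level $\mu$, Lemma 4.1 provides a vector $y\in X^i\setminus(X^{i-1}\cup X_*)$. The space $X^{i+1}/\mathbb Ry$ has dimension $a_\mu$, and $X^{i+1}\cap X_*$ embeds in it. So we can choose a lift for which $\hat z|_{X^{i+1}}$ is surjective with kernel $\mathbb Ry$. At each later level we choose a lift with $\hat z|_{X^c}$ bijective, which is always possible by Lemma 4.1.

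The resulting $z^*$ is admissible. All the numbers $c^l_{\mu'}(z^*)$ are maximal, except that $c^i_\mu(z^*)=i-1$. By (3), a triangular basis of $L(z^*)$ has diagonal degrees $\kappa=d-e_i+e_{i+1}$. Choose an open ball $\mathcal B$ around $z^*$ on which
$$z\in V^l\ \ (l\ne i),\qquad z_{\mu-1}\in V^\circ_{\mu-1},\qquad L(z)\oplus W_\kappa=R^r.$$

On $\mathcal B$, the functions $g_{\mu'}$ with $\mu'<\mu$ or $c_{\mu'}\ne i$ have constant sign, and $g_\mu$ is continuous. At level $\mu$ we may add to $\hat z$ any multiple of a rank one map that vanishes on $X_*$ and sends $y$ outside $\hat z(X^i)$. Along this line $g_\mu$ is a nonzero linear function of the multiple. As $V\to V_\mu$ is open, $g_\mu$ takes both signs on $\mathcal B$, and hence on the dense subset $\mathcal B\cap V^\circ$. A segment in $\mathcal B$ now gives item 1.

Put $T=D_\kappa(L(z))$. For $l\ne i$, a dimension count gives $R^l=L^l\oplus(W_\kappa\cap R^l)$. So the first $l$ columns of $T$ form a monic basis of $L^l$. This gives the shape of $T$, its determinant and the stated diagonal entries.

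The two entries in the display generate the ideal of $\det L^{i+1}/\det L^i$. By (3), this polynomial is a multiple of $\psi_{i+1}$, and it equals $\psi_{i+1}$ on $V^\circ$. Since $\kappa_{i+1}=d_{i+1}+1$, item 2 follows. $\square$

## 5. Unimodular matrices with principal minors of given degrees

For nonnegative integers $v=(v_1,\dots,v_{r-1})$ let
$$\mathcal Y^v=\{Y\in R^{r\times r}:\det Y=1,\ \Delta_i(Y)\text{ is monic of degree }v_i\text{ for }1\le i<r\}.$$
Border the submatrix of $Y$ in rows and columns $i+2,\dots,r$ with row $i$ or $i+1$ and with column $i$ or $i+1$. The four minors so obtained form a matrix
$$Z_i(Y)=\begin{bmatrix}\Theta_i&\Gamma_i\\B_i&\Delta_i\end{bmatrix},\qquad\det Z_i(Y)=\omega_i:=\Delta_{i-1}\Delta_{i+1},$$
by Sylvester's identity. Multiplying rows $i,i+1$ of $Y$ on the left by $H\in\operatorname{SL}_2(R)$ replaces $Z_i$ by $HZ_i$. It does not change $\Delta_l$ or $B_l$ for $l\ne i$.

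Let $f_i(Y)$ be the strictly proper part of $B_i/\Delta_i=Y^-_{i+1,i}$. It is constant on $\mathcal N^+Y\mathcal N^-$. Call $Y$ *separated* if the $\Delta_i(Y)$ are pairwise coprime. In that case $B_i$ is coprime to $\Delta_i$, so $f_i(Y)\in\operatorname{Rat}(v_i)$.

**Lemma 5.1.** *If $Y,Y'\in\mathcal Y^v$ are separated and $f_i(Y)=f_i(Y')$ for all $i$, then $Y'\in\mathcal N^+Y\mathcal N^-$. In particular they lie in the same component.*

**Proof.** We may assume that both matrices are reduced. Row $i+1$ of $Y^-$ has denominator $\Delta_i$. Column $j$ of $(Y^-)^{-1}$ has denominator $\Delta_j$, because $(Y^-)^{-1}$ is the left factor in the lower–diagonal–upper decomposition of the polynomial matrix $Y^{-1}$, whose leading minor of order $j$ is $\Delta_j$.

The subdiagonal entries of $Y^-$ are the $f_i$. For $j<i$, the equation $Y^-(Y^-)^{-1}=I$ expresses the sum of the $(i+1,j)$ entries of the two factors through entries closer to the diagonal. The two summands are strictly proper with coprime denominators, so the sum determines both.

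By induction, $Y^-=Y'^-$. Also $Y^0=Y'^0$, so the polynomial matrix $Y'Y^{-1}$ is upper unitriangular. $\square$

If $f$ is strictly proper with denominator coprime to $\omega_i$, let $\tilde f$ be the strictly proper function with the same denominator such that $\omega_i\tilde f-f\in R$.

**Lemma 5.2.** *Let $Y\in\mathcal Y^v$ be separated, fix $i$, and let $f\in\operatorname{Rat}(v')$ have denominator coprime to all $\Delta_l(Y)$ with $l\ne i$. There is a separated $Y'$ with $f_i(Y')=f$ and $f_l(Y')=f_l(Y)$ for $l\neq i$. If $v'=v_i$ and $\operatorname{ind}\tilde f=\operatorname{ind}\widetilde{f_i(Y)}$, then $Y'$ lies in the component of $Y$.*

**Proof.** Choose $h\in R$ with $h\Delta_i\equiv B_i\pmod{\omega_i}$. Since $\det Z_i=\omega_i$, also $h\Gamma_i\equiv\Theta_i\pmod{\omega_i}$. Hence
$$Z_i(Y)=H_0\begin{bmatrix}\omega_i&0\\h&1\end{bmatrix}\quad\text{with }H_0\in\operatorname{SL}_2(R).$$
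For $\varphi=B/\Delta\in\operatorname{Rat}(v')$, let $H(\varphi)$ be the unique matrix in $\operatorname{SL}_2(R)$ with second row $(B,\Delta)$ and with $(1,2)$ entry of degree less than $v'$. It depends continuously on $\varphi$.

Multiply rows $i,i+1$ of $Y$ by $H(\varphi)H_0^{-1}$ and call the result $Y_\varphi$. Then $\Delta_i(Y_\varphi)=\Delta$ and $B_i(Y_\varphi)=\omega_iB+h\Delta$. So $Y'=Y_{\tilde f}$ has the required functions. For $\varphi=\widetilde{f_i(Y)}$, the matrix $Y_\varphi$ lies in the component of $Y$ by Lemma 5.1. Proposition 2.3 gives the last assertion. $\square$

Fix distinct real numbers $w_{i,h}$, for $1\le i<r$ and $1\le h\le v_i$. Call $Y\in\mathcal Y^v$ *standard* if
$$f_i(Y)=\sum_h\frac{\eta_{i,h}}{s-w_{i,h}},\qquad\eta_{i,h}\ne0.$$
Then $\operatorname{ind}f_i=\sum_h\operatorname{sign}\eta_{i,h}$.

**Proposition 5.3.**

1. *Standard matrices exist for all choices of nonzero $\eta_{i,h}$.*
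2. *The component of a separated matrix contains a standard matrix.*
3. *Two standard matrices lie in the same component if they have the same $\operatorname{ind}f_i$ for every one-element run $\{i\}$, and the same sign of $\prod_{i\in\mathcal I}\prod_h\eta_{i,h}$ for every longer run $\mathcal I$.*

**Proof.** For item 1, start from the identity matrix and apply the first part of Lemma 5.2 for each $i$.

By the second part of that lemma, we can replace the poles of $f_i$, within a component, by any $v_i$ distinct real points that are not poles of the other $f_l$. Indeed, the signs of the new residues can be chosen to give any value of $\operatorname{ind}\tilde f_i$. Move all the poles first to unused points and then to the $w_{i,h}$. This proves item 2.

Lemma 5.2 also lets us change the moduli of the residues freely. For a run $\{i\}$ we have $\omega_i=1$, so only $\operatorname{ind}f_i$ matters.

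For longer runs we use the following case of Lemma 5.2. A simple real pole of $f_i$ may be moved from $w$ to an unused real point $y$, provided that the sign of its residue is multiplied by the sign of $\omega_i(w)\omega_i(y)$. All other residues stay as they are.

Let $w$ be a pole of $f_i$ and $w'$ a pole of $f_{i+1}$. Choose $w'<y<y'$ with no pole in $(w',y']$, and perform the moves
$$w\to y,\qquad w'\to y',\qquad y\to w,\qquad y'\to w'.$$
The two poles return to their places. The signs of their residues are multiplied by the signs of
$$(w-w')(y-w')(y-y')(w-y')\quad\text{and}\quad(w'-y)(y'-y)(y'-w)(w'-w),$$
since all other factors occur twice. Both numbers are negative.

So we can change the signs of any two residues that belong to consecutive indices. In a run with at least two elements, such pairs form a connected graph on the poles. Hence any even number of signs in the run can be changed, which proves item 3. $\square$

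We also need one step of the Euclidean algorithm. Fix $i$ with $v_i>0$, and put
$$\mathcal Y_i=\{Y_0\in\mathcal Y^{v-e_i}:\deg\Gamma_i(Y_0)<v_i-1\}.$$
This set contains all the reduced matrices of $\mathcal Y^{v-e_i}$. For real $t\ne0$ and $w$, let $J(t,w)$ be the identity matrix with the block
$$\begin{bmatrix}0&-1/t\\t&s-w\end{bmatrix}$$
in rows and columns $i,i+1$. If $Y_0\in\mathcal Y_i$, then $J(t,w)Y_0\in\mathcal Y^v$. Its component depends only on $Y_0$ and on the sign of $t$, and we denote it by $J^{\pm}Y_0$.

**Lemma 5.4.**

1. *Every standard matrix lies in $J^+Y_0$ or in $J^-Y_0$ for some $Y_0\in\mathcal Y_i$.*
2. *Let $\{i\}$ be a run. Let $Y_+,Y_-$ be standard, with the same $f_l$ for $l\ne i$ and with $\operatorname{ind}f_i(Y_+)=\operatorname{ind}f_i(Y_-)+2$. Then $Y_\pm\in J^\pm Y_0$ for a common $Y_0\in\mathcal Y_i$.*

**Proof.** 1. Take $Y$ standard and reduced, so that $\deg\Gamma_i<v_i$. From $\Gamma_iB_i\equiv-\omega_i\pmod{\Delta_i}$, the coefficient of $s^{v_i-1}$ in $\Gamma_i$ is
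$$-\sum_h\frac{\omega_i(w_{i,h})}{\eta_{i,h}\,\Delta_i'(w_{i,h})^2}.$$
Changing the moduli of the residues, we may assume that it is nonzero. Choose $t$ so that $-t\Gamma_i$ is monic, and $w$ so that $\deg(\Delta_i+t(s-w)\Gamma_i)<v_i-1$. Then $J(t,w)^{-1}Y\in\mathcal Y_i$.

2. By Lemma 5.2 there is a reduced separated $Y_0\in\mathcal Y^{v-e_i}$ with the given $f_l$ for $l\ne i$, and such that $f_i(Y_0)=B/\Delta$ has simple real poles and index $\operatorname{ind}f_i(Y_-)+1$. Let $w$ differ from all the poles. For small $t\ne0$ the matrix $Y=J(t,w)Y_0$ is separated. Since $\omega_i=1$,
$$\frac{B_i(Y)}{\Delta_i(Y)}=\frac B\Delta+\frac t{\Delta\,\Delta_i(Y)},\qquad\Delta_i(Y)=(s-w)\Delta+t\,\Gamma_i(Y_0).$$
The old poles move slightly and keep the signs of their residues. One new pole appears near $w$, with residue asymptotic to $t/\Delta(w)^2$. So $\operatorname{ind}f_i(Y)=\operatorname{ind}f_i(Y_0)+\operatorname{sign}t$, and Lemmas 5.1 and 5.2 finish the proof. $\square$

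## 6. The connected components of $\mathcal H_{(F,G)}$

### 6.1. From $V^\circ\times\mathcal Y^v$ to $\mathcal P$

A *framed pair* $(z,D)$ consists of an admissible $z$ and a basis $D$ of $L(z)$ such that $\Delta_i(D)$ is monic of degree $k_{i+1}+\dots+k_r$ for $0\le i<r$. If $z\in\mathcal P$ and $D(z):=D_k(L(z))$, then $(z,D(z))$ is framed.

**Lemma 6.1.** *For a framed pair put $\rho(z,D)=z\circ S^{-1}$, with $S$ as in (2). Then $\rho$ is continuous and takes values in $\mathcal P$. If $z\in\mathcal P$, then $\rho(z,D(z))$ lies in the component of $z$.*

**Proof.** The matrix $SDS'$ is a basis of $L(z\circ S^{-1})$, and
$$s^{-k}SDS'=(s^{-k}SD^+s^k)(s^{-k}D^0)(D^-S').$$
Each factor is $I+O(1/s)$; for the first one we use $k_1\ge\dots\ge k_r$. By Lemma 2.2, $\rho(z,D)\in\mathcal P$. Continuity was noted after (2).

If $D=D(z)$, the upper Gauss factor $s^{-k}D^+s^k$ of $s^{-k}D$ is $I+O(1/s)$. Hence so is $s^{-k}Ss^k$. For $S_\theta=I+\theta(S-I)$ we get $s^{-k}S_\theta D=I+O(1/s)$. Thus $z\circ S_\theta^{-1}$, $0\le\theta\le1$, is a path in $\mathcal P$. $\square$

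For $z\in V^\circ$, the basis $T(z):=D_d(L(z))$ is upper triangular with diagonal $\psi_1,\dots,\psi_r$, by the dimension count used in Lemma 4.3. So $\Delta_i(T(z)Y)=\psi_{i+1}\cdots\psi_r\,\Delta_i(Y)$, and $(z,T(z)Y)$ is framed exactly when $Y\in\mathcal Y^v$. We obtain continuous maps
$$\Phi:V^\circ\times\mathcal Y^v\to\mathcal P\cap V^\circ,\qquad\Phi(z,Y)=\rho(z,T(z)Y),$$
$$\mathcal P\cap V^\circ\to\mathcal Y^v,\qquad z\mapsto Y(z)=T(z)^{-1}D(z).$$
By construction,
$$\epsilon(\Phi(z,Y))=\epsilon(z),\qquad Y(\Phi(z,Y))\in\mathcal N^+Y\mathcal N^-.\tag{6}$$
As $V^\circ$ and $\mathcal Y^v$ are nonempty, (1) is sufficient for $\mathcal P\ne\emptyset$.

By Proposition 4.2, the component of $\mathcal P$ that contains $\Phi(z,Y)$ depends only on $\epsilon=\epsilon(z)$ and on the component of $Y$. We denote it by $[\epsilon,Y]$. Since $\mathcal G$ does not change $L(z)$,
$$\gamma[\epsilon,Y]=[\xi(\gamma)\epsilon,Y]\qquad(\gamma\in\mathcal G).\tag{7}$$

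**Lemma 6.2.** *Every component of $\mathcal P$ has the form $[\epsilon,Y]$. Every $[\epsilon,Y]$ equals $[\epsilon,Y']$ for some standard $Y'$.*

**Proof.** The set of $z\in\mathcal P\cap V^\circ$ with $Y(z)$ separated is Zariski open in $V$. By (6) and Proposition 5.3 it is nonempty, hence dense. By Lemma 6.1, such a point $z$ lies in $[\epsilon(z),Y(z)]$, and Proposition 5.3 lets us replace $Y(z)$ by a standard matrix. This gives the first assertion. For the second, apply the same argument to such a point close to a given value of $\Phi$. $\square$

### 6.2. Invariants of the components of $\mathcal P$

By (4), the sign $\epsilon_\tau$ of a rigid type is defined and locally constant on $\mathcal P$. We now attach invariants to the runs.

Let $\mathcal I=\{i_0+1,\dots,i_1-1\}$ be a run. Then $\mathcal P\subseteq V^{i_0}\cap V^{i_1}$. For $z\in\mathcal P$ consider the lattices
$$\Lambda_\mu=L^{i_1}_\mu/L^{i_0}_\mu\ \subseteq\ \Lambda_0=R^{i_1}/R^{i_0}.$$
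They have constant codimension and vary continuously with $z$. Their successive quotients are
$$\Lambda_{\mu-1}/\Lambda_\mu=\begin{cases}0,&c_\mu\le i_0,\\ Q_\mu\big/\bigl(L^{i_0}_{\mu-1}/p_\mu L^{i_0}_{\mu-1}\bigr),&c_\mu\in\mathcal I,\\ \Lambda_{\mu-1}/p_\mu\Lambda_{\mu-1},&c_\mu\ge i_1.\end{cases}\tag{8}$$

We orient the nonzero quotients as real vector spaces.

- At a nonreal level we fix $R/(p_\mu)\cong\mathbb C$ and use the complex orientation.
- At a real level with $c_\mu\ge i_1$ we use a monic basis of $\Lambda_{\mu-1}$.
- At a real level with $c_\mu\in\mathcal I$ we use the quotient orientation given by the fixed bases of $M_{\mu-1}/M_\mu$ and $U_{\mu-1}/U_\mu$ and by a monic basis of $L^{i_0}_{\mu-1}$.

Together these give an orientation of $\Lambda_0/\Lambda_q$ that is continuous in $z$.

The matrix $D(z)$ is block upper triangular, since $v_{i_0}=v_{i_1}=0$. Its diagonal block $D_{\mathcal I}$ in rows and columns $i_0+1,\dots,i_1$ is a basis of $\Lambda_q$. Hence the monomials $s^he_l$, with $i_0<l\le i_1$ and $0\le h<k_l$, form a basis of $\Lambda_0/\Lambda_q$. Order them once and for all, and let $\delta_{\mathcal I}(z)=\pm1$ be the orientation of this basis.

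The function $\delta_{\mathcal I}$ is locally constant on $\mathcal P$. The group $\mathcal G$ affects only the orientations of the third kind, so
$$\delta_{\mathcal I}(\gamma z)=\delta_{\mathcal I}(z)\prod_{\tau=(x,a,c),\ c\in\mathcal I}\xi_\tau(\gamma)^{m_\tau}.\tag{9}$$

Cauchy runs have a finer invariant.

**Lemma 6.3.** *If $\{i\}$ is a Cauchy run, the function $\sigma_i(z)=\operatorname{ind}f_i(Y(z))$ extends from $\mathcal P\cap V^\circ$ to a locally constant, $\mathcal G$-invariant function on $\mathcal P$.*

**Proof.** Here $i_0=i-1$ and $i_1=i+1$. Group the real levels of excess $i$ into pairs $\mu,\mu+1$ of the same type. For such a pair, multiplication by $p=p_\mu$ maps $Q_\mu$ onto $Q_{\mu+1}$. On $V^{i+1}$ these spaces are $L^{i+1}_{\mu-1}/L^{i+1}_\mu$ and $L^{i+1}_\mu/L^{i+1}_{\mu+1}$. Thus $\Lambda_\mu=p\Lambda_{\mu-1}+\Lambda_{\mu+1}$. As $\Lambda_{\mu-1}/\Lambda_\mu$ has dimension one, $\Lambda_{\mu-1}/\Lambda_{\mu+1}\cong R/(p^2)$.

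On a small neighbourhood $\mathcal B$ of a point of $\mathcal P$, choose continuous monic bases $H_\mu$ of $\Lambda_\mu$, with $H_0=I$ and $H_q=D_{\mathcal I}$. In the product $D_{\mathcal I}=\prod_\mu H_{\mu-1}^{-1}H_\mu$, merge the two factors of each pair. Divide each factor with $c_\mu>i$ by $p_\mu$. By (8) we obtain a continuous factorization into $2\times2$ polynomial matrices,
$$D_{\mathcal I}/\psi_{i+1}=X_1\cdots X_\ell,\qquad X_j(s)\ne0,\quad\det X_j(s)\ge0\quad(s\in\mathbb R).$$
A merged factor does not vanish at the root of $p$ because its cokernel is cyclic.

The second row of this product is $(B,\Delta)$, with $\Delta$ monic of degree $v_i$ and $\deg B<v_i$. For $z\in V^\circ$ we have $B/\Delta=D(z)^-_{i+1,i}=f_i(Y(z))$. This function lies in $\operatorname{Rat}(v_i)$ because $\omega_i=1$, so $B$ and $\Delta$ are coprime there.

A real $2\times 2$ matrix $X\neq0$ with $\det X\ge0$ is uniquely the product of a positive semidefinite matrix $X^{\rm s}$ and a rotation, in this order. Both factors depend continuously on $X$. Indeed, the angle of the rotation is the argument of $(x_{11}+x_{22})+\sqrt{-1}\,(x_{12}-x_{21})$, a number of squared modulus $\sum x_{jl}^2+2\det X>0$. If $y$ is a row vector with $yX\ne0$, the angle from $y$ to $yX^{\rm s}$ lies in $(-\pi/2,\pi/2)$.

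Shrinking $\mathcal B$, choose $s_0$ so that $(-s_0,s_0)$ contains all real eigenvalues of $A$ and all real roots of $\Delta$ for $z\in\mathcal B$. For $z\in\mathcal B\cap V^\circ$, consider the total turning of
$$(B,\Delta)(s)=(0,1)X_1(s)\cdots X_\ell(s),\qquad -s_0\le s\le s_0.$$
It is the sum of the total turnings of the rotation factors and of the increments of $\ell$ angles that stay in $(-\pi/2,\pi/2)$. These increments depend only on the values at $\pm s_0$, where all the $X_j$ are invertible. So the total turning extends continuously to $\mathcal B$.

Up to sign, the same turning equals
$$\bigl[\arctan(B/\Delta)\bigr]_{-s_0}^{s_0}-\pi\operatorname{ind}(B/\Delta).$$
Hence $\sigma_i$ extends continuously to $\mathcal B$. It takes integer values on a dense set, so the extension is locally constant. It is $\mathcal G$-invariant because $Y(z)$ is. $\square$

**Theorem 6.4.** *Assume (1). Two points of $\mathcal P$ lie in the same component if and only if they have the same values of*

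- *$\epsilon_\tau\in\{\pm1\}$, for the rigid types $\tau$;*
- *$\delta_{\mathcal I}\in\{\pm1\}$, for the runs $\mathcal I$ that are not Cauchy;*
- *$\sigma_i\in\{-v_i,-v_i+2,\dots,v_i\}$, for the Cauchy runs $\{i\}$.*

*All combinations of these values occur.*

**Proof.** These functions are locally constant. It suffices to show that all combinations occur, and that there are no more components than combinations.

*Step 1: all combinations occur.* By (6) and Propositions 4.2 and 5.3, there is $z\in\mathcal P\cap V^\circ$ with prescribed $\epsilon_\tau$ and $\sigma_i$, with $Y(z)$ standard, and with $\eta_i:=\sum_h\eta_{i,h}\ne0$ whenever $v_i>0$. The matrices $s^{-k}D(z)=I+O(1/s)$ and $Y(z)$ have the same lower Gauss factor. So $\eta_i$ is the coefficient of $s^{k_{i+1}-1}$ in $D(z)_{i+1,i}$.

Let $\mathcal I$ be a run that is not Cauchy, and let $i\in\mathcal I$. Let $S_\theta\in\mathcal N^+$ send $e_{i+1}$ to $e_{i+1}+\theta s^{k_i-k_{i+1}+1}e_i$ and fix the other $e_l$. Apply $S_\theta$ to the monomial basis of $W_k$. All the images stay in $W_k$, except possibly
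$$S_\theta(s^{k_{i+1}-1}e_{i+1})=s^{k_{i+1}-1}e_{i+1}+\theta s^{k_i}e_i.$$
Reduce this vector by the $i$-th column of $D(z)$. The images then have determinant $1-\theta\eta_i$ with respect to the monomial basis, both in $R^r/L(z)$ and in the space $\Lambda_0/\Lambda_q$ of $\mathcal I$.

The map $S_\theta$ carries the lattices and orientations of $z\circ S_\theta$ to those of $z$. So, when $1-\theta\eta_i<0$, the point $z\circ S_\theta$ lies in $\mathcal P$ and has the opposite $\delta_{\mathcal I}$. It has the same $\epsilon$, and the same lattices, orientations and diagonal blocks for all other runs. We can therefore adjust the $\delta_{\mathcal I}$ one after another.

*Step 2: the signs of the nonrigid types can be normalized.* Let $\tau$ be a nonrigid type, of excess $i$. Then $v_i>0$ and $0<i<r$. Take the path of Lemma 4.3 and any $Y_0\in\mathcal Y_i$. Along the path,
$$\Delta_l(TY_0)=\psi_{l+1}\cdots\psi_r\,\Delta_l(Y_0)\qquad(l\ne i),$$
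$$\Delta_i(TY_0)=\psi_{i+1}\cdots\psi_r\,\bigl(t\,\Gamma_i(Y_0)+(s-w)\Delta_i(Y_0)\bigr).$$
So $(z,TY_0)$ is framed, even where $t=0$, and $\rho(z,TY_0)$ is a path in $\mathcal P$.

At an endpoint, $TJ(t,w)^{-1}$ is a triangular basis of $L(z)$ with diagonal $\psi_1,\dots,\psi_r$. It therefore lies in $T(z)\mathcal N^+$. If $t',t''$ are the values of $t$ at the endpoints, we obtain
$$[\epsilon(z'),J^{\operatorname{sign}t'}Y_0]=[\epsilon(z''),J^{\operatorname{sign}t''}Y_0].$$

Composing the path with $\operatorname{diag}(-I_i,I_{r-i})$ conjugates $T$ by this matrix. This changes the signs of $t'$ and $t''$, and multiplies $\epsilon(z')$ and $\epsilon(z'')$ by a common sign vector. By (7) and Proposition 4.2, we may also multiply both by any other common sign vector. Put $u_\tau=\epsilon(z')\epsilon(z'')$ and $\zeta_\tau=\operatorname{sign}(t't'')$. We conclude that
$$[\epsilon,J^{\varsigma}Y_0]=[u_\tau\epsilon,J^{\zeta_\tau\varsigma}Y_0]\qquad\text{for all }\epsilon,\ \ \varsigma=\pm,\ \ Y_0\in\mathcal Y_i.\tag{10}$$

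The vector $u_\tau$ is $-1$ at $\tau$, and is $1$ at earlier types and at types of other excess. Treat the nonrigid types in increasing order, using (10) and Lemmas 5.4 and 6.2. It follows that every component is $[\epsilon,Y]$ with $Y$ standard and $\epsilon_\tau=1$ for all nonrigid $\tau$.

*Step 3: one-element runs that are not Cauchy.* Let $\mathcal I=\{i\}$ be such a run. There is a type $\tau_0$ of excess $i$ with $m_{\tau_0}$ odd.

Suppose that $\zeta_\tau=1$ for all types $\tau$ of excess $i$. Then (10) and Lemma 5.4 give $[\epsilon,Y]=[u_\tau\epsilon,Y]$ for these types and all standard $Y$. These $u_\tau$ generate all the sign changes supported on the types of excess $i$. By (7), an element $\gamma\in\mathcal G$ that changes only $\epsilon_{\tau_0}$ would fix the component $[\epsilon,Y]$. But by (9) it changes $\delta_{\mathcal I}$, a contradiction.

Hence $\zeta_\tau=-1$ for some $\tau$ of excess $i$. Apply (10) and item 2 of Lemma 5.4 twice. Since $u_\tau^2=1$, we get $[\epsilon,Y]=[\epsilon,Y']$ whenever the standard matrices $Y,Y'$ have the same $f_l$ for $l\neq i$ and $\operatorname{ind}f_i(Y')=\operatorname{ind}f_i(Y)+4$. So two values of $\operatorname{ind}f_i$ suffice for this run.

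By Steps 2 and 3 and Proposition 5.3, all components are obtained from two choices for each rigid type, two for each run that is not Cauchy, and $v_i+1$ for each Cauchy run $\{i\}$. This is the number of combinations. $\square$

### 6.3. The number of components

**Theorem 6.5.** *Let $(F,G)$ be any real pair, and let $\underline\alpha$ be such that $\mathcal H_{(F,G)}\ne\emptyset$. With the notation of Definition 2.1, the number of connected components of $\mathcal H_{(F,G)}$ is*
$$2^{\nu}\prod_{\{i\}\text{ a Cauchy run}}(v_i+1).$$

**Proof.** By Theorem 3.2, we must count the orbits of $\operatorname{Aut}M$ on the combinations of Theorem 6.4. The $\sigma_i$ are fixed.

Write the signs additively. By Proposition 4.2, an element of $\operatorname{Aut}M$ acts through a linear form on the $\mathbb F_2$-span of the symbols $\langle x,a\rangle$, and every linear form occurs. By that proposition and (9), it adds to the signs $\epsilon_\tau$ and $\delta_{\mathcal I}$ the values of this form on the corresponding vectors of the list in Definition 2.1. These translations form a subspace whose dimension is the rank of the list. It has $2^\nu$ cosets. $\square$

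**Corollary 6.6.** *Let $(F,G)$ be controllable and $\mathcal H_{(F,G)}\ne\emptyset$. For $1\le i<r$ put*
$$\chi_i=\alpha_{n-i+1}/\alpha_{n-i},\qquad v_i=\sum_{l\le i}(\deg\alpha_{n-l+1}-k_l).$$
*The number of components of $\mathcal H_{(F,G)}$ is a product over the runs $\mathcal I$, in which the factor of $\mathcal I$ is*

- *$1$, if some $\chi_i$ with $i\in\mathcal I$ changes sign on $\mathbb R$;*
- *$v_i+1$, if $\mathcal I=\{i\}$ and $\chi_i\ge0$ on $\mathbb R$;*
- *$2$, in the remaining case.*

**Proof.** Now $c=a$ and $\psi_i=\alpha_{n-i+1}$. For $i<r$, the number $m_{(x,i,i)}$ is the multiplicity of $x$ as a root of $\chi_i$. The vectors in Definition 2.1 have disjoint supports, so $\nu$ is the number of zero vectors. These correspond to the runs with at least two elements on which every $\chi_i$ is nonnegative. $\square$

If $\alpha_{n-1}=1$ and $r\ge2$, then $v_i=k_{i+1}+\dots+k_r$, and the only run is $\{1,\dots,r-1\}$. This gives the special case stated in the Introduction.

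**Example 6.7.** The final example of [1] has $k=(3,2)$, $\alpha_4=s$ and $\alpha_5=s^2(s^2+1)$. Here $\chi_1=s(s^2+1)$ changes sign, so $\mathcal H_{(F,G)}$ is connected, although the chart $\{xy\ne1\}\subset\mathbb R^3$ computed there has three components.

**Example 6.8.** Let $F=0\in\mathbb R^{3\times3}$ and $G=\begin{bmatrix}e_1&e_2\end{bmatrix}$. Then $k=(1,1)$ and $\beta_1=s$. In the three cases below $v_1=1$.

| $\underline\alpha$ | Is $\{1\}$ Cauchy? | List of Definition 2.1 | Dimension | Components |
|---|---|---|---|---|
| $1,1,s^3$ | yes | $\langle0,1\rangle$ | 4 | 2 |
| $1,1,s^2(s-1)$ | no | $\langle0,1\rangle,\ \langle0,1\rangle+\langle1,1\rangle$ | 4 | 1 |
| $1,s,s^2$ | no | $\langle0,1\rangle+\langle0,2\rangle$ | 3 | 1 |

The first and third cases have the same polynomials $\psi_1=s^2$, $\psi_2=1$, but different numbers of components. So the general count cannot be obtained by applying Corollary 6.6 to the controllable part and the $\psi_i$.

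## 7. Conclusions

For every real pair $(F,G)$ and every assignable similarity class, the assigning feedback matrices form an embedded manifold with rational charts. Its dimension is $nm-N+N_u$, where $N_u$ is the contribution of the uncontrollable part. The number of its components is determined by the controllability indices and the Weyr characteristics, through the slacks $v_i$ and the rank of a matrix over $\mathbb F_2$. We have not studied the homotopy type of the individual components.

## References

[1] I. Baragaña, F. Puerta, I. Zaballa, A local parametrization of the state-feedback matrices in the pole assignment problem, arXiv:2511.20029 (2025).

[2] A. Braverman, M. Finkelberg, H. Nakajima, Coulomb branches of 3d $\mathcal N=4$ quiver gauge theories and slices in the affine Grassmannian, *Adv. Theor. Math. Phys.* 23 (2019), 75–166.

[3] R. W. Brockett, Some geometric questions in the theory of linear systems, *IEEE Trans. Automat. Control* 21 (1976), 449–455.

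[4] M. Finkelberg, A. Kuznetsov, N. Markarian, I. Mirković, A note on a symplectic structure on the space of $G$-monopoles, *Comm. Math. Phys.* 201 (1999), 411–421.

[5] I. Gohberg, P. Lancaster, L. Rodman, *Invariant Subspaces of Matrices with Applications*, Wiley, New York, 1986.

[6] G. Klein, B. C. Moore, Eigenvalue-generalized eigenvector assignment with state feedback, *IEEE Trans. Automat. Control* 22 (1977).

[7] J. Mostovoy, Spaces of rational loops on a real projective space, arXiv:math/9810012.

[8] J. O'Reilly, M. M. Fahmy, The minimum number of degrees of freedom in state feedback control, *Internat. J. Control* 41 (1985), 749–768.

[9] S. Ram, Enumerating matrices with prescribed entries in an adjoint orbit, arXiv:2606.27497 (2026).

[10] H. H. Rosenbrock, *State-Space and Multivariable Theory*, Wiley, New York, 1970.

[11] R. Schmid, L. Ntogramatzidis, T. Nguyen, A. Pandey, A unified method for optimal arbitrary pole placement, arXiv:1405.1516 (2014).

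[12] B. Shapiro, M. Shapiro, A. Vainshtein, Connected components in the intersection of two open opposite Schubert cells in $SL_n(\mathbb R)/B$, *Internat. Math. Res. Notices* (1997), 469–493.

[13] I. Zaballa, Interlacing and majorization in invariant factor assignment problems, *Linear Algebra Appl.* 121 (1989), 409–421.
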